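\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\Sp{{\rm Sp}}
\def\diag{{\rm diag}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\fM{{\mathfrak M}}
\def\fN{{\mathfrak N}}
\def\bra{\langle}
\def\ket{\rangle}

\title{A direct approach to symplectic invariance\\ in finite-horizon coherent quantum LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with the matrix partial differential equation (PDE) which expresses the symplectic invariance of the minimum cost function in finite-horizon coherent quantum LQG control. Vladimirov and Petersen found its general smooth solution on the set of covariance matrices with nonsingular controller and cross-covariance blocks. We give a short elementary proof of their theorem. Two such matrices with equal invariants are related by an explicit symplectic matrix, so every solution is a function of the invariants. An explicit local right inverse shows that this function, defined on the range of the invariants, is as smooth as the solution. We also derive their Hamilton-Jacobi equation and optimal gain matrices from the definition of the minimum cost function, wherever it is continuously differentiable and two associated operators are positive definite.
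\end{abstract}

\section{Introduction}

In coherent quantum feedback, a quantum plant is controlled by another quantum system, without measurements. A linear controller of this kind has to be an open quantum harmonic oscillator, which imposes quadratic physical realizability (PR) constraints on its state-space matrices \cite{JNP}. Minimizing a mean square cost under these constraints is the coherent quantum Linear Quadratic Gaussian (CQLQG) control problem. Its time-invariant version was posed in \cite{NJP}, and first-order optimality conditions were obtained in \cite{VP10}.

Vladimirov and Petersen \cite{VP11} studied the finite-horizon version by dynamic programming, with the covariance matrix $P$ of the closed-loop system as the state. The minimum cost function is unchanged by symplectic transformations of the controller variables, and so, if differentiable, it satisfies a first-order PDE. Their Theorem~1 states that, for nonsingular $P_{12}$ and $P_{22}$, the smooth solutions of this PDE are the functions of $P_{11}$ and $P_{12}(P_{22}^{-1}+J_0)P_{21}$, where $J_0$ is the canonical antisymmetric matrix. The proof \cite[Appendix A]{VP11} checks the Frobenius involutivity condition, solves two auxiliary PDEs along characteristics, and combines the solutions by a nonlinear change of variables. The same symmetry was later used for controller synthesis \cite{SVP,VP20}, but we know of no other proof of the theorem.

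The main purpose of this note is to replace that argument by linear algebra. If $P$ and $P'$ have the same invariants, then $\sigma:=P'_{21}P_{21}^{-1}$ satisfies one matrix equation. Its antisymmetric part says that $\sigma$ is symplectic, and its symmetric part says that $\sigma$ carries $P$ to $P'$. Hence no auxiliary PDE or integrability condition is needed, and the derivatives of the invariants are never computed. The resulting representation is global on the set where $P_{12}$ and $P_{22}$ are nonsingular. As in the proof in \cite{VP11}, the representing function is obtained on the range of the invariants; an example shows that it need not extend to all matrices.

We also prove the other theorem in the body of \cite{VP11}, which gives the Hamilton-Jacobi equation (HJE) and the optimal gain matrices under differentiability and positive definiteness assumptions. These assumptions are needed only locally. The Bellman equation, which is the starting point of the derivation in \cite{VP11}, is not assumed here.

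The ingredients are classical, and each is proved in the form used below. They are the infinitesimal criterion of invariance \cite[Chapter 2]{O}, the symplectic polar decomposition \cite[Section IV]{ADMS}, and a matrix square root construction familiar from generalized polar decompositions \cite{MMT}. The entries of $XJ_0X^{\rT}$ are the standard joint symplectic invariants of the rows of a matrix $X$; see \cite{AK}. For the HJE we use the interaction picture, as in \cite{BC}, the monotonicity form of the optimality principle \cite{FR}, and a coercivity estimate of the kind usual for unbounded controls; cf.\ \cite{RS}.

The note is organised as follows. Section~\ref{sec:problem} recalls the control problem. Section~\ref{sec:inv} relates the PDE to the orbits of the symplectic group, and Section~\ref{sec:gen} gives its general solution. These two sections contain the whole proof of the main theorem. Section~\ref{sec:gain} derives the HJE and the gain matrices, and Section~\ref{sec:conc} makes concluding remarks.

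\section{Coherent quantum LQG control problem}\label{sec:problem}

We write $\mS_n$ for the space of real symmetric matrices of order $n$, $\mS_n^+$ for its positive semi-definite cone, and $\bra X,Y\ket:={\rm Tr}(X^{\rT}Y)$ for the Frobenius inner product, with norm $\|\cdot\|$. The matrices $J_0$, $J_1$, $J_2$ have the form $I\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and even orders $n$, $m_1$, $m_2$. Matrices of order $2n$ are split into blocks of order $n$, with index 1 for the plant and 2 for the controller.

In the setting of \cite{VP11}, the plant and controller obey the quantum stochastic differential equations
\begin{align*}
\rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta, & \rd y&=Cx\,\rd t+D\,\rd w,\\
\rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega.
\end{align*}
The states $x$, $\xi$ have dimension $n$, and the quantum Wiener processes $w$, $\omega$ have dimensions $m_1$, $m_2$. The penalized output is $Fx+Gc\xi$. The real matrices $A,B,C,D,E,F,G,d$ are given continuous functions of time on $[0,T]$, and time arguments are often omitted. The PR controllers are parameterized by continuous triples $u=(b,e,R)$, with $R\in\mS_n$, through
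\begin{equation}\label{ac}
a=\tfrac12(eDJ_1D^{\rT}e^{\rT}+bJ_2b^{\rT})J_0+J_0R,\qquad c=dJ_2b^{\rT}J_0.
\end{equation}
The real part of the covariance matrix of $(x,\xi)$ evolves in $\mS_{2n}^+$ according to
\begin{equation}\label{lyap}
\dot P_s=\cL_{s,u_s}(P_s):=\cA P_s+P_s\cA^{\rT}+\cB\cB^{\rT},
\end{equation}
where
\begin{equation}\label{ABC}
\cA:=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad
\cB:=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad
\cC:=\begin{bmatrix}F&Gc\end{bmatrix}.
\end{equation}
For an initial condition $P_t=P\in\mS_{2n}^+$, the cost and the minimum cost function are
\begin{equation}\label{V}
\cE_t(P,u):=\int_t^T\bra\cC_s^{\rT}\cC_s,P_s\ket\,\rd s,\qquad V_t(P):=\inf_u\cE_t(P,u).
\end{equation}
Only the deterministic problem (\ref{ac})--(\ref{V}) is used in what follows.

\section{Symplectic invariance}\label{sec:inv}

The symplectic group $\Sp$ consists of the real matrices $\sigma$ with $\sigma J_0\sigma^{\rT}=J_0$ or, equivalently, $\sigma^{\rT}J_0\sigma=J_0$. It acts on $\mS_{2n}$, preserving $\mS_{2n}^+$, by
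\[
\sigma\cdot P:=\diag(I,\sigma)\,P\,\diag(I,\sigma)^{\rT}
=\begin{bmatrix}P_{11}&P_{12}\sigma^{\rT}\\ \sigma P_{21}&\sigma P_{22}\sigma^{\rT}\end{bmatrix}.
\]
A matrix $\tau$ is Hamiltonian if $\tau J_0+J_0\tau^{\rT}=0$, that is, $\tau\in J_0\mS_n=\mS_nJ_0$. If $\dot\sigma=\sigma\tau$ with a Hamiltonian, possibly time-varying, matrix $\tau$, then $\sigma J_0\sigma^{\rT}$ is constant. In particular, exponentials of Hamiltonian matrices are symplectic.

\begin{lemma}\label{lem:exp}
Every $\sigma\in\Sp$ equals $\re^{\tau_1}\re^{\tau_2}$ for some Hamiltonian $\tau_1$, $\tau_2$. In particular, $\Sp$ is connected.
\end{lemma}
\begin{proof}
The matrix $M:=\sigma\sigma^{\rT}\succ0$ is symplectic, so $J_0^{-1}MJ_0=M^{-1}$. Taking logarithms shows that the symmetric matrix $\tau_1:=\frac12\ln M$ anticommutes with $J_0$, and hence is Hamiltonian. The matrix $U:=\re^{-\tau_1}\sigma$ is orthogonal and symplectic, so it commutes with $J_0$. It is therefore unitary on $\mR^n\cong{\mathbb C}^{n/2}$, where $J_0$ acts as multiplication by $i$. By the spectral theorem, $U=\re^{\tau_2}$ with $\tau_2$ skew-Hermitian. As a real matrix, $\tau_2$ is antisymmetric and commutes with $J_0$, so it is Hamiltonian.
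\end{proof}

The functions below are defined on relatively open subsets of convex sets with nonempty interior, and derivatives at boundary points are taken within the domain. The word \emph{smooth} refers to any one fixed class: Frechet differentiable, or $C^k$ with $1\leqslant k\leqslant\infty$. For a smooth real function $v(P)$, let
\begin{equation}\label{QH}
Q(P):=\partial_Pv(P)\in\mS_{2n},\qquad H(P):=Q(P)P.
\end{equation}
The PDE of \cite{VP11} requires the orthogonal projection of $H_{22}$ onto the Hamiltonian matrices to vanish:
\begin{equation}\label{PDE}
\bra H_{22}(P),\tau\ket=0\quad\text{for all Hamiltonian }\tau.
\end{equation}
Equivalently, $H_{22}J_0$ is antisymmetric.

\begin{lemma}\label{lem:inv}
A smooth function $v$ on a relatively open $\Sp$-invariant subset of $\mS_{2n}^+$ satisfies (\ref{PDE}) if and only if it is constant on every orbit of $\Sp$.
\end{lemma}
\begin{proof}
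For Hamiltonian $\tau$, the curve $P(s):=\re^{s\tau}\cdot P$ has velocity $\diag(0,\tau)P(s)+P(s)\diag(0,\tau)^{\rT}$. Hence, as in \cite[Lemma 2]{VP11},
\begin{equation}\label{lie}
\frac{\rd}{\rd s}v(P(s))=2\bra H_{22}(P(s)),\tau\ket.
\end{equation}
Thus (\ref{PDE}) holds if and only if $v$ is invariant under all $\re^{s\tau}$. These matrices generate $\Sp$ by Lemma~\ref{lem:exp}.
\end{proof}

The orbits are described by the invariants found in \cite{VP11}. For $\det P_{22}\ne0$, put
\begin{equation}\label{Phi}
\Phi(P):=\big(P_{11},\ P_{12}(P_{22}^{-1}+J_0)P_{21}\big).
\end{equation}

\begin{lemma}\label{lem:orb}
The map $\Phi$ is constant on orbits. Conversely, if $\Phi(P')=\Phi(P)$ and $\det P_{12}\neq0$, then $P'=\sigma\cdot P$ with $\sigma:=P'_{21}P_{21}^{-1}\in\Sp$.
\end{lemma}
\begin{proof}
The first claim follows by substitution from $\sigma^{\rT}J_0\sigma=J_0$. For the second, we have $P'_{11}=P_{11}$ and $P'_{21}=\sigma P_{21}$. Cancelling $P_{12}$ and $P_{21}$ in the second component of $\Phi(P')=\Phi(P)$ gives
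\begin{equation}\label{key}
\sigma^{\rT}\big((P'_{22})^{-1}+J_0\big)\sigma=P_{22}^{-1}+J_0.
\end{equation}
The antisymmetric part of (\ref{key}) is $\sigma^{\rT}J_0\sigma=J_0$. The symmetric part gives $P'_{22}=\sigma P_{22}\sigma^{\rT}$.
\end{proof}

\section{General solution}\label{sec:gen}

Consider the set of covariance matrices and the convex cone
\begin{align*}
\cD_*&:=\{P\in\mS_{2n}^+:\ \det P_{12}\ne0,\ P_{22}\succ0\},\\
\cK&:=\{(Z,N)\in\mS_n\times\mR^{n\times n}:\ Z\succcurlyeq(N+N^{\rT})/2\}.
\end{align*}
By the Schur complement criterion, a symmetric matrix $P$ with $P_{22}\succ0$ is positive semi-definite if and only if $\Phi(P)\in\cK$. The following is \cite[Theorem 1]{VP11}, with the domain of $f$ in the converse made explicit.

\begin{theorem}\label{th:main}
For any smooth $f:\mS_n^+\times\mR^{n\times n}\to\mR$, the function
\begin{equation}\label{shape}
v(P)=f\big(P_{11},\ P_{12}(P_{22}^{-1}+J_0)P_{21}\big)
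\end{equation}
satisfies (\ref{PDE}) on $\{P\in\mS_{2n}^+:P_{22}\succ0\}$. Moreover, let $\cD$ be a connected component of $\cD_*$, or $\cD_*$ itself. Then $\Phi(\cD)$ is relatively open in $\cK$, and the smooth solutions of (\ref{PDE}) on $\cD$ are exactly the functions (\ref{shape}) with smooth $f:\Phi(\cD)\to\mR$.
\end{theorem}

\begin{proof}
The set $\cD$ is relatively open in $\mS_{2n}^+$, and it is invariant because $\cD_*$ is invariant and $\Sp$ is connected. By Lemmas~\ref{lem:inv} and~\ref{lem:orb}, every smooth function $f\circ\Phi$ is a solution. By the same lemmas, every solution $v$ on $\cD$ is constant on the level sets of $\Phi$, so $v=f\circ\Phi$ for a unique $f:\Phi(\cD)\to\mR$.

It remains to show that $\Phi(\cD)$ is relatively open and $f$ is smooth. Fix $P\in\cD$ and put $\Omega_0:=P_{12}J_0P_{21}$. For $(Z,N)$ near $\Phi(P)$, split $N=W+\Omega$ into its symmetric part $W\succ0$ and antisymmetric part $\Omega$. Then $K:=\Omega\Omega_0^{-1}$ is near $I$, so the binomial series defines $K^{1/2}$. The map
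\[
\Psi(Z,N):=\begin{bmatrix}Z&X\\ X^{\rT}&X^{\rT}W^{-1}X\end{bmatrix},\qquad X:=K^{1/2}P_{12},
\]
is real analytic and sends $\Phi(P)$ to $P$. The relation $\Omega_0K^{\rT}=\Omega=K\Omega_0$ implies $\Omega_0(K^{1/2})^{\rT}=K^{1/2}\Omega_0$, term by term in the series. Therefore
\[
XJ_0X^{\rT}=K^{1/2}\Omega_0(K^{1/2})^{\rT}=K\Omega_0=\Omega,
\]
and hence $\Phi(\Psi(Z,N))=(Z,N)$. By the Schur complement criterion and continuity, $\Psi$ maps a neighbourhood of $\Phi(P)$ in $\cK$ into $\cD$. This neighbourhood thus lies in $\Phi(\cD)$, and $f=v\circ\Psi$ is smooth on it.
\end{proof}

Positivity was used only to keep track of the domain. If $\mS_{2n}^+$ is replaced by $\mS_{2n}$, the conditions $P_{22}\succ0$, $W\succ0$ by nonsingularity, and $\cK$ by the whole space, the same proof gives the version for indefinite $P_{22}$ in \cite[Appendix A]{VP11}.

The domains in the converse cannot be enlarged to those in the first assertion. Indeed, $v(P):=\det P_{22}$ is invariant and hence solves (\ref{PDE}). The matrices
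\[
P=\begin{bmatrix}I&\varepsilon I\\ \varepsilon I&\lambda I\end{bmatrix},\qquad 0<\varepsilon\leqslant1,\quad 1\leqslant\lambda\leqslant2,
\]
lie in one component of $\cD_*$. They have $v(P)=\lambda^n$, while $\Phi(P)\to(I,0)$ as $\varepsilon\to0$ for every $\lambda$. So $f$ has no continuous extension to $\mS_n^+\times\mR^{n\times n}$. Taking $\varepsilon=0$ shows that the condition $\det P_{12}\ne0$ cannot be dropped.

\section{Optimal controller gain matrices}\label{sec:gain}

We now return to the minimum cost function. One change of variables proves its invariance and also removes the matrix $R$.

\begin{lemma}\label{lem:gauge}
$V_t(\sigma\cdot P)=V_t(P)$ for all $\sigma\in\Sp$. Also, the infimum in (\ref{V}) is unchanged if it is restricted to controllers with $R\equiv0$.
\end{lemma}
\begin{proof}
Given $u=(b,e,R)$, solve $\dot\sigma_s=-\sigma_sJ_0R_s$ with $\sigma_t=\sigma$, so that $\sigma_s\in\Sp$. Put $u'_s:=(\sigma_sb_s,\sigma_se_s,0)$. Since $\sigma_s^{\rT}J_0=J_0\sigma_s^{-1}$, the relations (\ref{ac}) give $a'=(\sigma_sa+\dot\sigma_s)\sigma_s^{-1}$ and $c'=c\sigma_s^{-1}$. With $S:=\diag(I,\sigma_s)$, it follows that
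\[
\cA'=(S\cA+\dot S)S^{-1},\qquad \cB'=S\cB,\qquad \cC'=\cC S^{-1}.
\]
Hence $SP_sS^{\rT}$ solves (\ref{lyap}) for $u'$, and $\cE_t(\sigma\cdot P,u')=\cE_t(P,u)$. The case $\sigma=I$ gives the second claim. In general $V_t(\sigma\cdot P)\leqslant V_t(P)$, and using $\sigma^{-1}$ gives the reverse inequality.
\end{proof}

By Lemmas~\ref{lem:orb} and~\ref{lem:gauge}, $V_t$ has the form (\ref{shape}) on $\cD_*$, for some function $f$, even without a smoothness assumption. By (\ref{lie}) at $s=0$, it satisfies (\ref{PDE}) at every point of differentiability. At such a point, let $Q$, $H$ be given by (\ref{QH}) with $v=V_t$, and define
\begin{align*}
\fM(e)&:=H_{22}J_0\,e\,DJ_1D^{\rT}+Q_{22}\,e\,DD^{\rT},\\
\fN(b)&:=H_{22}J_0\,b\,J_2+Q_{22}\,b+J_0P_{22}J_0\,b\,J_2d^{\rT}G^{\rT}GdJ_2,\\
\alpha&:=H_{21}C^{\rT}+Q_{21}BD^{\rT},\\
\beta&:=Q_{21}Ed+J_0(H_{12}^{\rT}E+P_{21}F^{\rT}G)dJ_2,\\
\gamma&:=\bra F^{\rT}F,P_{11}\ket+2\bra H_{11},A\ket+\bra Q_{11},BB^{\rT}+Edd^{\rT}E^{\rT}\ket.
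\end{align*}
The operators $\fM$, $\fN$ are self-adjoint because $H_{22}J_0$ is antisymmetric. For a positive definite operator ${\mathfrak O}$, write $\|X\|_{\mathfrak O}^2:=\bra X,{\mathfrak O}(X)\ket$.

The next statement is a local form of \cite[Theorem 2]{VP11}. The time $t=T$ is left out because $V_T=0$, so that $\fM=0$ is not positive definite there.

\begin{theorem}\label{th:HJE}
Suppose that, on a relatively open set $\cO\subset[0,T)\times\mS_{2n}^+$, the function $V_t(P)$ is continuously differentiable in $(t,P)$ and the operators $\fM$, $\fN$ are positive definite. Then
\begin{equation}\label{HJE}
\partial_tV_t+\gamma-\|\alpha\|^2_{\fM^{-1}}-\|\beta\|^2_{\fN^{-1}}=0\qquad\text{on }\cO.
\end{equation}
Whenever the trajectory $(s,P_s)$ of an optimal controller is in $\cO$, its gain matrices are
\begin{equation}\label{gains}
e^\diamond:=-\fM^{-1}(\alpha),\qquad b^\diamond:=-\fN^{-1}(\beta).
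\end{equation}
\end{theorem}

\begin{proof}
Consider the control Hamiltonian
\[
\Pi:=\bra\cC^{\rT}\cC,P\ket+\bra Q,\cL_{t,u}(P)\ket=\bra\cC,\cC P\ket+2\bra H,\cA\ket+\bra\cB,Q\cB\ket.
\]
As in \cite{VP10}, we first treat $a$ and $c$ as independent variables. The blocks in (\ref{ABC}) give
\begin{align*}
\Pi={}&\gamma+\bra2\alpha+Q_{22}eDD^{\rT},e\ket+\bra2Q_{21}Ed+Q_{22}b,b\ket\\
&+\bra2E^{\rT}H_{12}+2G^{\rT}FP_{12}+G^{\rT}GcP_{22},c\ket+2\bra H_{22},a\ket.
\end{align*}
By (\ref{ac}), we have $\bra Y,c\ket=\bra J_0Y^{\rT}dJ_2,b\ket$ for any $Y$, and
\[
2\bra H_{22},a\ket=\bra H_{22}J_0eDJ_1D^{\rT},e\ket+\bra H_{22}J_0bJ_2,b\ket,
\]
where the term with $R$ has vanished by (\ref{PDE}). Thus $\Pi=\gamma+\bra2\alpha+\fM(e),e\ket+\bra2\beta+\fN(b),b\ket$. Denoting the left-hand side of (\ref{HJE}) by $h(t,P)$ and completing the squares, we obtain
\begin{equation}\label{rho}
\rho(t,P,u):=\partial_tV_t+\Pi=h(t,P)+\|e-e^\diamond\|_{\fM}^2+\|b-b^\diamond\|_{\fN}^2.
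\end{equation}

Along the trajectory of any controller $u$ with $P_t=P$, put
\[
g(\theta):=\int_t^\theta\bra\cC_s^{\rT}\cC_s,P_s\ket\,\rd s+V_\theta(P_\theta),
\]
so that $g(t)=V_t(P)$ and $g(T)=\cE_t(P,u)$. This function is nondecreasing, since the infimum at a given time includes the controllers which follow $u$ until a later time and are arbitrary afterwards. (A jump at the junction can be removed by linear interpolation over a short interval, with an arbitrarily small change in cost.) By the chain rule, $\dot g(\theta)=\rho(\theta,P_\theta,u_\theta)$ whenever $(\theta,P_\theta)\in\cO$. Taking $(t,P)\in\cO$, $\theta=t$ and $u_t=(b^\diamond,e^\diamond,0)$ shows that $h\geqslant0$ on $\cO$.

Suppose $h(t,P)>0$. Choose a closed ball in $[0,T]\times\mS_{2n}^+$, with centre $(t,P)$ and radius $r>0$, which lies in $\cO$ and on which $h>0$. By compactness, on this ball $h$, $\fM$, $\fN$ are uniformly positive and $b^\diamond$, $e^\diamond$ are bounded. So (\ref{rho}) bounds $\rho$ from below by a positive multiple of $1+\|b\|^2+\|e\|^2$. For $R=0$, the norm of the right-hand side of (\ref{lyap}) is bounded from above on the ball by a multiple of the same quantity. Hence there is $\delta>0$ such that, for every controller with $R\equiv0$,
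\[
\dot g(s)\geqslant\delta(1+\|\dot P_s\|)
\]
while $(s,P_s)$ is in the ball. The curve $(s,P_s)$ leaves the ball before time $T$, and its length up to then is at least $r$. Therefore $\cE_t(P,u)-V_t(P)=g(T)-g(t)\geqslant\delta r$ for all such controllers, which contradicts Lemma~\ref{lem:gauge}. This proves (\ref{HJE}).

Finally, for an optimal controller $g$ is constant. Hence $\rho=0$ wherever its trajectory is in $\cO$, and (\ref{rho}) gives (\ref{gains}).
\end{proof}

\section{Concluding remarks}\label{sec:conc}

For nonsingular $P_{12}$ and $P_{22}$, the general solution of the invariance PDE has been obtained by splitting the single equation (\ref{key}) into its symmetric and antisymmetric parts. Under the differentiability and definiteness assumptions of Theorem~\ref{th:HJE}, the HJE and the quasi-separation of the gain matrices both come from the identity (\ref{rho}). Lemma~\ref{lem:gauge} also explains why no equation for the optimal $R$ appears in \cite{VP11}: when the gain matrices may vary in time, $R$ can be set to zero without changing the cost. The smoothness of the minimum cost function and the existence of optimal controllers are not addressed here.

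\end{document}
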